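\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\tr}{\intercal}

\begin{document}

\title{\bf Transfer learning of linear treatment rules:\\ fast rates for almost every linear shift of the contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear treatment rule for a target population can be learned from a randomized experiment of size $n$ and a sample of $m\ge n$ target covariates. Wu and Yang proved risk consistency for this problem. We obtain regret rates that can be faster than $n^{-1/2}$, with no margin, uniqueness or curvature condition. They hold on average over linear shifts of the treatment contrast, and for almost every such shift. We assume bounded outcomes, known randomization probabilities, and covariate densities bounded above and below on a cube of fixed dimension $p\ge2$. If the transfer weight and the contrast have H\"older smoothness $\alpha\ge0$ and $\beta\ge0$, a learner that needs only an upper bound on these indices attains, up to logarithms,
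\[
\min\big\{n^{-2/3}+n^{-2(\alpha+\beta)/p},\ \ m^{-2/3}+n^{-2\beta/(2\beta+1)}+n^{-2\beta/p}\big\}.
\]
For the class of all linear rules, the exponent is minimax optimal for the averaged regret when $m=n$, whatever $(\alpha,\beta)$, and when $\alpha=0$, whatever the polynomial growth of $m$. The learner is also consistent without any smoothness.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) assigns treatment according to a person's covariates. Linear rules are easy to inspect, but they rarely contain the unrestricted optimum. The best linear rule therefore depends on the covariate distribution, and a rule that suits the participants of an experiment may not suit the target population. \citet{wu} addressed this by weighting the experiment to match real-world data (RWD). Their main theorem states that the smoothed ramp risk of the weighted learner converges to its minimum over the class. It gives no rate, and its argument uses uniform consistency of the estimated weights.

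Two kinds of rates are available. Doubly robust learners have regret of order $n^{-1/2}$ under covariate shift \citep{uehara}, which is the worst-case order in policy learning \citep{kitagawa}. See \citet{chen} for a related kernel balancing method. \citet{chu} and \citet{zhao} obtain cube-root convergence of the coefficients of a transferred linear rule, which corresponds to regret $n^{-2/3}$. They assume a margin condition and a value function that is twice differentiable near its maximizer. With nonparametric nuisance estimators, the usual further requirement is that the product of the errors be $o(n^{-1/2})$. For a weight and a regression of smoothness $\alpha$ and $\beta$, each estimated at its minimax rate, this means $4\alpha\beta>p^2$, and hence $\alpha+\beta>p$. Without covariate shift, \citet{luedtke} obtain regret $o_P(n^{-1/2})$ at a fixed law with no margin condition, and \citet{crippa} improves on $n^{-2/3}$ for threshold rules when both the density and the contrast are smooth.

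In this article we replace conditions at the unknown optimum by a statement about typical laws. We start from any law in the model and add a linear function to its contrast. Our fast rates hold for almost every such function, and uniformly over the model after averaging over it. The model requires bounded outcomes, known randomization, $m\ge n$, and densities bounded above and below on a cube. The densities need not be continuous. In this sense, and up to logarithms, we show the following.
\begin{enumerate}
\item The regret is $n^{-2/3}$ once $\alpha+\beta\ge p/3$. It is polynomially smaller than $n^{-1/2}$ once $\alpha+\beta>p/4$. Either index may be zero.
\item A large RWD sample improves on $n^{-2/3}$, even with no smoothness in the selection mechanism. For $\beta\ge1$ the regret is at most $m^{-2/3}+n^{-2\beta/(2\beta+1)}+n^{-2\beta/p}$.
\item The exponent of the averaged regret cannot be improved when $m=n$ or $\alpha=0$, provided that the class contains the threshold rules on one covariate.
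\end{enumerate}
We also prove risk consistency for every law in the model, with no smoothness or approximation condition on the weight.

Averaging over perturbations of an instance is the smoothed analysis of \citet{spielman}. Linear perturbations are known to stabilize optimizers \citep{kalai,dil}, and \citet{zili} study the resulting quadratic behavior of regret in contextual linear optimization. To turn this stability into a bound on the disagreement between rules, we prove a quantitative form of the theorem of \citet{chow} that a halfspace is determined by its moments of order at most one. Our learner draws on double sample splitting with undersmoothing \citep{newey}, series corrections for inverse Gram matrices \citep{robins08}, and the adaptation method of \citet{lepski}. One lower bound combines correlated signs \citep{robins09} with moment matching \citep{lns}. \citet{aronow} and \citet{hou} give lower bounds under rough designs for other estimands. The other lower bounds confine the optimal rule to a Cantor set, so that the problem remains hard after averaging.

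Section \ref{sec:setup} gives the setup and Section \ref{sec:method} the learner. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials that follow.

\section{Basic Setup}\label{sec:setup}

\subsection{Notation}

The experiment consists of $n$ independent copies of $(\bX,A,Y)$, with covariates $\bX\sim P$, treatment $A\in\{0,1\}$ and outcome $Y$. The RWD are an independent sample of $m$ independent draws from the target covariate law $Q$. We write $Pf$ and $Qf$ for expectations over one observation from each source. Let $Y^*(0),Y^*(1)$ be the potential outcomes and $\tau(\bx)=\E\{Y^*(1)-Y^*(0)\mid\bX=\bx\}$ the contrast. Fix a constant $B\ge4$.

\begin{assumption}\label{a1}
(a) In the experiment, $Y=Y^*(A)$, and $A$ is independent of the potential outcomes given $\bX$. (b) The propensity score $\pi_A(\bX)$ is known and lies in $[1/B,1-1/B]$. (c) The contrast is the same in both populations.
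\end{assumption}

The score $\Gamma=AY/\pi_A(\bX)-(1-A)Y/\{1-\pi_A(\bX)\}$ then satisfies $\E(\Gamma\mid\bX)=\tau(\bX)$. Put $\tx=(1,\bx^\tr)^\tr$. A linear rule has the form $d(\bx)=\one(\eta^\tr\tx>0)$, and we identify rules that agree almost everywhere. Let $\cF$ be any nonempty class of linear rules. The target value of $d$ equals $W(d)=Q(\tau d)$ plus a constant, so its regret is
\[
R(d)=\sup_{d'\in\cF}W(d')-W(d).
\]
This is also its excess weighted 0--1 risk.

\subsection{Existing learning methods for ITRs}

The transfer weight $w=dQ/dP$ is proportional to the inverse sampling score, and $W(d)=P(w\Gamma d)$. \citet{wu} estimate it by the balancing method of \citet{wang}. They then minimize a weighted classification risk with the smoothed ramp loss $l(\zeta_1\,\cdot)/\zeta_2$, where $l$ is due to \citet{zhou}.

One can write $l(u)=2\Pr(U\ge u)$, where $U$ has density $(1-|u|)_+$. In particular $l(u)+l(-u)=2$, so that $|\Gamma|\,l\{\operatorname{sign}(\Gamma)u\}=2\max(-\Gamma,0)+\Gamma l(u)$. The target ramp risk is therefore
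\begin{equation}\label{eq:ramp}
\mathcal R_\zeta(\eta)=\text{const}-\frac2{\zeta_2}\,\E_U\,W\{\one(\eta^\tr\tx>U/\zeta_1)\}.
\end{equation}
Replacing $\Gamma$ by an augmented score with the same conditional mean changes only the constant. Thus both risks are governed by $W$.

\section{Integrative transfer learning of ITRs}\label{sec:method}

\subsection{Assumptions and linear shifts}

Let $\lambda$ be the uniform probability measure on $\cX=[-1,1]^p$, where $p\ge2$ is fixed.

\begin{assumption}\label{a2}
(a) $P$ and $Q$ have densities $\pp$ and $\qq$ with respect to $\lambda$, with values in $[1/B,B]$. (b) $|Y|\le B$. (c) $m\ge n$.
\end{assumption}

For $\gamma>0$, call a function $\gamma$-smooth if its derivatives of order at most $k=\lceil\gamma\rceil-1$ are bounded by $B$, and those of order $k$ are $(\gamma-k)$-H\"older with constant $B$. Being $0$-smooth is no restriction. Let $\cP(\alpha,\beta)$ be the set of laws satisfying Assumptions \ref{a1} and \ref{a2} for which $w$ is $\alpha$-smooth and $\tau$ is $\beta$-smooth.

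The \emph{shift} of a law by $\theta=(\theta_0,\dots,\theta_p)^\tr$ adds $\theta^\tr\tilde{\bX}$ to $Y^*(1)$. Its contrast is $\tau_\theta=\tau+\theta^\tr\tx$. For example, a shift may represent a treatment cost that is linear in the covariates. We write $W_\theta$, $R_\theta$ and $\E_\theta$ under the shifted law. For $\sigma\in(0,1]$, let $\nu_\sigma$ be the uniform law on $[-\sigma,\sigma]^{p+1}$.

Shifts enter only the analysis. The learner uses the data, $\cF$, $B$, $\pi_A$ and an integer $k_0\ge\max(\alpha,\beta)$.

\subsection{Estimation of transfer weights}

Put $\ell=\log n$, $K=\lceil\ell^2\rceil$ and $n_0=n/(4K+4)$. Using independent Poisson fold sizes, take $2K+2$ disjoint folds of mean size $n_0$ from the experiment and two of mean size $m/4$ from the RWD. If there are too few observations, return any rule in $\cF$. Let $\mathbb P_jf$ and $\mathbb Q_jf$ be the sum of $f$ over the $j$th fold of each source, divided by its mean size.

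Let $\mathcal H$ be the set of $h\in\{1,1/2,1/4,\dots\}$ with $nh^p\ge\ell^5$, and let $h_*=\min\mathcal H$. For $h\in\mathcal H$, divide $\cX$ into $h^{-p}$ equal cubes $I$. Let $\phi_I$ be a basis of the polynomials of degree at most $k_0$, orthonormal for the uniform law on $I$ and set to zero outside $I$. Define
\[
\widehat G_{I,j}=h^{-p}\,\mathbb P_j(\phi_I\phi_I^\tr),\qquad
N(G_1,\dots,G_K)=\frac1{2B}\sum_{k=0}^K\prod_{j=1}^k\Big(\mathrm{Id}-\frac{G_j}{2B}\Big).
\]
The map $N$ approximates a matrix inverse and is affine in each argument. It is therefore almost unbiased when its arguments come from independent folds. On each cube at scale $h_*$, set
\[
\hat w=\phi_I^\tr\,N(\widehat G_{I,K+1},\dots,\widehat G_{I,2K})\,h_*^{-p}\,\mathbb Q_1\phi_I .
\]
This estimates the weight of least variance that balances all the local moments.

\subsection{Estimation of $\tau(\bX)$ and the value}

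On each cube at scale $h\in\mathcal H$, set
\[
\hat\tau_h=\phi_I^\tr\,N(\widehat G_{I,1},\dots,\widehat G_{I,K})\,h^{-p}\,\mathbb P_{2K+1}(\phi_I\Gamma).
\]
We form one regression estimator of $W$ for each $h$, and one augmented weighted estimator:
\[
\widehat W_h(d)=\mathbb Q_2(\hat\tau_hd),\qquad
\widehat W_0(d)=\mathbb Q_2(\hat\tau_{h_*}d)+\mathbb P_{2K+2}\{\hat w(\Gamma-\hat\tau_{h_*})d\}.
\]

\subsection{Choosing among the estimators}

We balance bias and variance separately for each pair of rules. For a pair $d,d'$, write
\[
\Delta=\{d\ne d'\},\qquad \rho=\lambda(\Delta),\qquad \rho_h=h^{-p}\sum_I\lambda(I\cap\Delta)^2\le\rho .
\]
For $j\in\mathcal H\cup\{0\}$, let $J_j$ be the closed interval with center $\widehat W_j(d)-\widehat W_j(d')$ and half-length $s_j$, where
\[
s_0=\ell^4\Big(\sqrt{\frac\rho n}+\frac1n\Big),\qquad
s_h=\ell^4\Big(\sqrt{\frac{\rho_h}n}+\sqrt{\frac\rho m}+\frac1n\Big).
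\]
Let $\cF_n\subset\cF$ be a $1/n$-net for the distance $\rho$. Halfspaces form a VC class, so the net can be taken of size $O(n^{p+1})$ \citep{haussler}.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each $d,d'\in\cF_n$, start from $0$ and project successively onto $J_1,J_{1/2},\dots,J_{h_*},J_0$. Call the result $\widehat T(d,d')$.
\item Return a rule $\hat d$ that minimizes $\max_{d\in\cF_n}\widehat T(d,d')$ over $d'\in\cF_n$.
\end{enumerate}

\section{Asymptotic Properties}\label{sec:theory}

We begin with consistency, which needs neither smoothness nor a shift. Let $\widehat W(d)$ denote $\widehat W_0$ at the point nearest to $d$ in a $1/n$-net, of polynomial size, of all linear rules.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, $\E R(\hat d)\to0$ as $n\to\infty$. Moreover, fix $\zeta$ and any set of coefficient vectors. If $\hat\eta$ minimizes over this set, up to $o(1)$, the right side of \eqref{eq:ramp} with $\widehat W$ in place of $W$, then $\mathcal R_\zeta(\hat\eta)$ converges in probability to the infimum of $\mathcal R_\zeta$ over the set.
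\end{theorem}

Fast rates require nearly optimal rules to be close to each other. Let $\omega$ be the least width of a slab that contains $\Delta$ up to a null set, and put $D(d,d')=(\rho\omega)^{1/2}$. Then $\rho$ is at most a constant multiple of $D$. Define
\[
\Psi_\theta(\varepsilon)=\sup_{d,d'\in\cF}\{\varepsilon D(d,d')-R_\theta(d)-R_\theta(d')\}\ge0 .
\]
Assuming that regret grows quadratically in $D$ amounts to assuming $\Psi_\theta(\varepsilon)=O(\varepsilon^2)$. Up to logarithms, this is automatic for almost every shift.

\begin{proposition}\label{p1}
Let $\tau$ be bounded and measurable, and let $1/B\le\qq\le B$. There is $C=C(p,B)$ such that
\[
\int\Psi_\theta(\varepsilon)\,\nu_\sigma(d\theta)\le\frac C\sigma\,\varepsilon^2\log\frac1\varepsilon,\qquad 0<\varepsilon\le\frac12 .
\]
For almost every $\theta\in\mathbb R^{p+1}$ there is $C_\theta<\infty$ such that $\Psi_\theta(\varepsilon)\le C_\theta\,\varepsilon^2\log^3(1/\varepsilon)$ for all these $\varepsilon$.
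\end{proposition}

Our main result is stated in terms of
\[
r_{n,m}=\min\big\{n^{-2/3}+n^{-2(\alpha+\beta)/p},\ \ m^{-2/3}+n^{-2\beta/(2\beta+1)}+n^{-2\beta/p}\big\}.
\]

\begin{theorem}\label{t2}
Let $\cF$ be any nonempty class of linear rules and let $0\le\alpha,\beta\le k_0$. There are $C$ and $n_1$, depending only on $(p,B,k_0)$, such that the following hold for every law in $\cP(\alpha,\beta)$ and all $m\ge n\ge n_1$.
\begin{itemize}
\item[(a)] $\E R(\hat d)\le(n^{-1/2}+n^{-(\alpha+\beta)/p})\log^Cn$.
\item[(b)] $\int\E_\theta R_\theta(\hat d)\,\nu_\sigma(d\theta)\le\sigma^{-1}r_{n,m}\log^Cn$ for every $\sigma\in(0,1]$.
\item[(c)] For almost every $\theta\in\mathbb R^{p+1}$, $\E_\theta R_\theta(\hat d)\le C_\theta\,r_{n,m}\log^Cn$. The null set and $C_\theta$ may depend on the law and on $\cF$, but not on $(n,m)$.
\end{itemize}
\end{theorem}

Part (a) is what one expects from double sample splitting \citep{newey}. Parts (b) and (c) square the nuisance term and improve the sampling term. The same argument applies to other weights, including balancing weights whenever they are uniformly consistent.

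\begin{corollary}\label{c1}
Under Assumptions \ref{a1} and \ref{a2}, let weights $\hat w_i$ computed from the covariates satisfy $\max_i|n\hat w_i-w(\bX_i)|\le\delta_n$ with probability tending to one, where $\delta_n\to0$. For almost every shift, a maximizer of $\sum_i\hat w_i\Gamma_id(\bX_i)$ over $\cF_n$ has regret $O_P\{(n^{-2/3}+\delta_n^2)\log^5n\}$.
\end{corollary}

We turn to optimality. Fix $\sigma\in(0,1]$, put $\bar\beta=\max(\beta,1)$, and define
\[
\mathcal M_{n,m}=\inf_{\tilde d}\ \sup_{\cP(\alpha,\beta)}\ \int\E_\theta R_\theta(\tilde d)\,\nu_\sigma(d\theta).
\]
The infimum is over all learners that return a linear rule. They may be randomized and may know $\theta$.

\begin{theorem}\label{t3}
Suppose that $\cF$ contains the rules $d_a=\one(x_1>a)$, $0\le a\le1/2$. For all $\alpha,\beta\ge0$ and $\iota>0$ there is $c>0$ such that, for large $n$ and all $m\ge n$,
\[
\mathcal M_{n,m}\ge c\Big\{m^{-2/3-\iota}+n^{-2\bar\beta/(2\bar\beta+1)-\iota}+m^{-2(\alpha+\beta)/p-\iota}+\one(\alpha=0)\,n^{-2\beta/p-\iota}\Big\}.
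\]
\end{theorem}

Comparing the exponents in Theorems \ref{t2}(b) and \ref{t3} gives the following.

\begin{corollary}\label{c2}
Let $\cF$ be as in Theorem \ref{t3} and let $m=\lceil n^\mu\rceil$ with $\mu\ge1$. In each case below, $\mathcal M_{n,m}=n^{-\gamma^*+o(1)}$ and $\hat d$ attains this rate.
\begin{itemize}
\item[(a)] If $\mu=1$, then $\gamma^*=\min\{2/3,\ 2(\alpha+\beta)/p\}$.
\item[(b)] If $\alpha=0$, then $\gamma^*=\min\{2\mu/3,\ 2\bar\beta/(2\bar\beta+1),\ 2\beta/p\}$.
\item[(c)] If $\beta\ge\max\{1,(p-1)/2\}$, or if $\beta\le1$ and $\alpha+\beta\ge p/3$, then $\gamma^*=\min\{2\mu/3,\ 2\bar\beta/(2\bar\beta+1)\}$.
\end{itemize}
\end{corollary}

For example, take $p=5$, $\beta=2$ and $\alpha=0$. The optimal exponent is $2/3$ when $m=n$. It rises to $4/5$ when $m=n^{6/5}$, and further RWD do not increase it.

\section{Discussion}\label{sec:disc}

We have strengthened risk consistency for transferred linear rules to fast rates that hold for typical linear shifts, and have shown how the rates depend on the two sample sizes. The results have several limits. The fast rates are not claimed for every law. Assumption \ref{a2} excludes discrete covariates, and we do not claim that it follows from the conditions of \citet{wu}. Algorithm 1 differs from their learner. It searches a net and carries large logarithmic factors, so it serves to establish attainability, and we report no numerical study.

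Two questions remain open. Our bounds determine exponents but not subpolynomial factors. Also, when $\alpha>0$, $m$ is polynomially larger than $n$, and Corollary \ref{c2}(c) does not apply, our upper and lower exponents need not agree.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesection}{S\arabic{section}}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Proof of Proposition \ref{p1}}

We first compare two rules when one of them is far from constant.

\begin{lemma}\label{l1}
Let $d=\one(f>0)$ with $f$ affine, $|\nabla f|=1$ and $\kappa\le\lambda(d)\le1-\kappa$, where $\kappa>0$. Let $d'$ be any linear rule and $\qq$ any measurable function with values in $[1/B,B]$. Then, with constants depending on $(p,B,\kappa)$,
\[
\Delta\subset\{|f|\le C\rho\},\qquad \Big|\int\tx\,(d-d')\,\qq\,d\lambda\Big|\ge c\rho .
\]
\end{lemma}

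\begin{proof}
If $d'$ is constant, then $\rho\ge\kappa$ and $d-d'$ has one sign, so both claims hold. Otherwise write $d'=\one(f'>0)$ with $|\nabla f'|=1$. Let $t\le C$ be the norm of the coefficient vector of $f-f'$. On $\Delta$ we have $|f|+|f'|=|f-f'|\le Ct$. Hence $\Delta\subset\{|f|\le Ct\}$ and $\rho\le Ct$. We claim that
\begin{equation}\label{eq:wedge}
Z:=\int_\Delta|f-f'|\,d\lambda\ge ct^2 .
\end{equation}
Since $Z\le Ct\rho$, this gives $t\le C\rho$ and the first claim. Since $(f-f')(d-d')=|f-f'|\one_\Delta$, it also gives $t\,|\int\tx(d-d')\qq\,d\lambda|\ge Z/B\ge ct^2$, and the second claim follows.

To prove \eqref{eq:wedge}, note that $\{f=0\}$ passes through the center of a ball in $\cX$ of radius $c_1=c_1(p,\kappa)$. Otherwise a concentric cube of measure greater than $1-\kappa$ would lie on one side. Use orthonormal coordinates $(s,y)$ centered there, with $s=f$. Then $f'=a+b^\tr y+b_0s$ with $b_0^2+|b|^2=1$. Put $t'=|a|+|b|\le C$.

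On a fixed fraction of the disc $|y|\le c_1/2$ we have $|a+b^\tr y|\ge ct'$. For these $y$ and $|s|\le c't'$, with $c'$ small, $f'$ keeps its sign and $|f'|\ge ct'/2$, while $f$ changes sign with $s$. Thus $Z\ge ct'^2$. If $b_0\ge0$, then $1-b_0\le|b|$, so $t\le Ct'$ and \eqref{eq:wedge} holds. If $b_0<0$, then either $t'$ exceeds a small constant or $f'$ is uniformly close to $-f$ on the ball. In both cases $Z\ge c\ge c't^2$.
\end{proof}

Let $\mathcal G$ consist of the $2p+1$ functions $1$ and $(1\pm x_j)/2$. The next lemma covers every pair of rules.

\begin{lemma}\label{l2}
For any linear rules $d,d'$, possibly after replacing them by $1-d,1-d'$, some $g\in\mathcal G$ satisfies
\[
\rho\,\omega\;Q\{g(d+d')\}\le C\,[Q\{g(d-d')\}]^2 ,\qquad C=C(p,B).
\]
\end{lemma}

\begin{proof}
Take complements if needed so that $v:=\lambda(d)\le1/2$. The sets $\Omega=\{d=1\}$ and $\Omega'=\{d'=1\}$ are convex. For a convex set $\Omega$ and an affine $g\ge0$,
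\begin{equation}\label{eq:convex}
Q(g\one_\Omega)\asymp\lambda(\Omega)\sup_\Omega g .
\end{equation}
The lower bound follows by shrinking $\Omega$ by the factor $1/2$ toward a maximizer of $g$ on its closure.

Call $g$ \emph{separating} if one of $Q(gd)$ and $Q(gd')$ exceeds twice the other. Then $|Q\{g(d-d')\}|\ge Q\{g(d+d')\}/3$, so it suffices to show $\rho\omega\le CQ\{g(d+d')\}$. This holds for $g=1$ because $\omega\le C$. If $1$ is not separating, then $\lambda(\Omega')\asymp v$, and we may assume $v>0$. For nonconstant $g$, the set $\Delta$ lies in the slab $0\le g\le\sup_{\Omega\cup\Omega'}g$, so \eqref{eq:convex} gives the same inequality. It remains to treat the case in which no $g$ is separating.

Choose signs in $y_j=(1\pm x_j)/2$ so that $\Omega=\{f>0\}$ with $f=1-\sum_jy_j/a_j$ and $a_j\in(0,\infty]$. Put $t_j=\min(a_j,1)$, $a_*=\min_ja_j<\infty$ and $t_*=\min_jt_j$. The set $\Omega$ lies in the box with sides $t_j$ and contains the interior of the simplex with legs $t_j$. Hence $v\asymp\prod_jt_j$. By \eqref{eq:convex}, $\sup_{\Omega'}y_j\le Mt_j$ for a constant $M\ge2$. Both sets therefore lie in the box
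\[
\mathcal B=\prod_j[0,\min(1,Mt_j)] .
\]
The fraction of $\mathcal B$ occupied by $\Omega$ is at least $c$. It is at most $1/2$, since either $\mathcal B$ is the whole cube or some side of $\mathcal B$ has length at least $2t_j$.

Rescale $\mathcal B$ to $\cX$ and apply Lemma \ref{l1}. The rescaled disagreement measure is of order $\rho/v$. The rescaled gradient of $f$ has norm at most $C\max_jt_j/a_j=Ct_*/a_*$, while the original gradient has norm at least $1/(2a_*)$. The first claim of Lemma \ref{l1} thus gives $\omega\le Ct_*\rho/v$. With $y_0=t_0=1$, the second claim gives $|Q\{y_j(d-d')\}|\ge ct_j\rho$ for some $j\in\{0,\dots,p\}$. Finally, $Q\{y_j(d+d')\}\le Ct_jv$. The left side of the asserted inequality with $g=y_j$ is then at most $Ct_*t_j\rho^2\le Ct_j^2\rho^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Given $d,d'\in\cF$, take $g$ from Lemma \ref{l2}. Write $\bar d$ for $d$ or $1-d$ according to the choice made there, and put $V=Q\{g(\bar d+\bar d')\}\le2$. The lemma implies $D^2\le CV$. Hence pairs with $V\le\varepsilon^2$ contribute at most $C\varepsilon^2$ to $\Psi_\theta(\varepsilon)$.

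For any other pair, choose an integer power $v$ of $2$ with $v/2<V\le v$. Both rules belong to $\cF'=\{e\in\cF:Q(g\bar e)\le v\}$, and
\[
\varepsilon D\le t\,|Q\{g(d-d')\}|,\qquad t=C\varepsilon v^{-1/2}.
\]
Write $g=u^\tr\tx$ and $H(\theta)=\sup_{\cF'}W_\theta$. Order the pair so that $Q\{g(d-d')\}\ge0$. Since $R_\theta\ge H(\theta)-W_\theta$,
\begin{align*}
\varepsilon D-R_\theta(d)-R_\theta(d')&\le W_{\theta+tu}(d)+W_{\theta-tu}(d')-2H(\theta)\\
&\le H(\theta+tu)+H(\theta-tu)-2H(\theta).
\end{align*}
The function $F(s)=H(\theta+su)$ is convex, and its slopes lie in an interval of length $v$. Its second derivative is thus a measure of mass at most $v$, and
\[
\int_{\mathbb R}\{F(s+t)+F(s-t)-2F(s)\}\,ds=\iint(t-|s-s'|)_+\,ds\,F''(ds')\le t^2v=C\varepsilon^2 .
\]
The second difference is nonnegative. Integrating along lines parallel to $u$ bounds its $\nu_\sigma$-average by $C\varepsilon^2/\sigma$. There are $O\{\log(1/\varepsilon)\}$ choices of $g$, $v$ and complementation. Summing over them proves the first claim.

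The same bound holds for cubes with any center. Hence $\sum_{k\ge1}4^kk^{-3}\Psi_\theta(2^{-k})$ is locally integrable in $\theta$, and so is finite almost everywhere. The second claim follows because $\Psi_\theta$ is nondecreasing.
\end{proof}

\section{Proofs of Theorems \ref{t1} and \ref{t2} and Corollary \ref{c1}}

A shift changes only the bound on $Y$ and the H\"older constant of $\tau$. All estimates below are therefore uniform over the model and over $\theta$ in bounded sets, and we drop the subscript $\theta$. Call an event \emph{negligible} if its probability is at most $C\exp(-c\ell^2)$. A union of polynomially many such events, with common constants, is negligible. Running out of observations is negligible, so we may treat the folds as independent Poisson samples.

Let $\Pi_h$ be the $L^2(P)$ projection onto the piecewise polynomials at scale $h$, and put $\Pi=\Pi_{h_*}$. The matrix $G_I=h^{-p}P(\phi_I\phi_I^\tr)$ has eigenvalues in $[1/B,B]$, and $|\phi_I|\le C$. Thus $\Pi_h$ is bounded in supremum norm on each cube. It also reproduces polynomials, so Taylor's theorem gives
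\begin{equation}\label{eq:approx}
\|\tau-\Pi_h\tau\|_\infty\le Ch^\beta,\qquad\|w-\Pi w\|_\infty\le Ch_*^\alpha .
\end{equation}
For an index equal to zero, these bounds follow from boundedness.

\begin{lemma}\label{l3}
Fix $d,d'$ and put $f=d-d'$. Outside a negligible event, with constants independent of the pair,
\[
W(f)+P\{(w-\Pi w)(\Pi\tau-\tau)f\}\in J_0,\qquad Q(f\,\Pi_h\tau)\in J_h\quad(h\in\mathcal H).
\]
\end{lemma}

\begin{proof}
Put $u_h=\ell^2(nh^p)^{-1/2}\le\ell^{-1/2}$. Consider $\widehat G_{I,j}$, $h^{-p}\mathbb P_{2K+1}(\phi_I\Gamma)$ and $h^{-p}\mathbb Q_1\phi_I$. Each entry is a Poisson sum whose summands and variance are bounded by $C/(n_0h^p)$; for the last vector we use $m\ge n$. Since $n_0h^pu_h^2\asymp\ell^2$, Bernstein's inequality shows that a deviation from the mean of norm greater than $u_h$ is negligible.

For the analysis, replace each of these matrices and vectors by its mean whenever it has such a deviation. This changes the estimators only on a negligible event. It preserves independence across folds, and across cubes at a given scale. By the Cauchy--Schwarz inequality it changes each mean by $O(n^{-2})$.

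For large $n$, the matrices now have eigenvalues in $[1/(2B),2B]$. Each factor in $N$ thus has norm at most $1-1/(4B^2)$. Summing geometric series shows that $N$ is bounded, and is Lipschitz in the largest change of an argument, uniformly in $K$. Moreover,
\[
N(G_I,\dots,G_I)=G_I^{-1}\big[\mathrm{Id}-\{\mathrm{Id}-G_I/(2B)\}^{K+1}\big]=G_I^{-1}+O(n^{-2}).
\]
By independence, the mean of $N$ is $N$ evaluated at the means. Using $Q\phi_I=P(w\phi_I)$, we obtain
\[
\|\hat\tau_h-\Pi_h\tau\|_\infty\le Cu_h,\qquad \|\hat w-\Pi w\|_\infty\le Cu_{h_*},
\]
\[
\|\E\hat\tau_h-\Pi_h\tau\|_\infty+\|\E\hat w-\Pi w\|_\infty\le C/n .
\]

With $\hat\tau=\hat\tau_{h_*}$,
\[
\widehat W_0(f)-W(f)=(\mathbb Q_2-Q)(\hat\tau f)+(\mathbb P_{2K+2}-P)\{\hat w(\Gamma-\hat\tau)f\}+P\{(w-\hat w)(\hat\tau-\tau)f\}.
\]
The integrands in the first two terms are bounded by $C\one_\Delta$. Conditionally on the other folds, Bernstein's inequality bounds each of these terms by $s_0/4$ outside a negligible event, because $\min(n_0s_0^2/\rho,\,n_0s_0)\ge c\ell^2$.

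Since $\hat w$ and $\hat\tau$ are independent, the third term has mean $P\{(w-\Pi w)(\Pi\tau-\tau)f\}+O(1/n)$. It is a sum of independent contributions from the cubes. The contribution of $I$ ranges over an interval of length at most $Cu_{h_*}\lambda(I\cap\Delta)$. The squares of these lengths sum to at most $C\ell^4\rho_{h_*}/n$. By Hoeffding's inequality, a deviation greater than $s_0/4$ is negligible. This proves the first claim.

For the second claim, write
\[
\widehat W_h(f)-Q(f\,\Pi_h\tau)=(\mathbb Q_2-Q)(\hat\tau_hf)+Q\{(\hat\tau_h-\Pi_h\tau)f\}.
\]
Bernstein's inequality bounds the first term by $\ell^4(\sqrt{\rho/m}+1/n)/4$. The second has mean $O(1/n)$, and Hoeffding's inequality bounds its deviation by $\ell^4\sqrt{\rho_h/n}/4$. Both bounds hold outside a negligible event.
\end{proof}

\begin{lemma}\label{l4}
Suppose that $|\widehat T(d,d')-W(d-d')|\le e(d,d')$ on $\cF_n\times\cF_n$. Put $\Lambda=\max_{d,d'\in\cF_n}\{2e(d,d')-R(d)-R(d')\}$. Then the rule returned by step 2 of Algorithm 1 satisfies $R(\hat d)\le2\Lambda+C/n$.
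\end{lemma}

\begin{proof}
Choose $d^\circ\in\cF_n$ with $R^\circ=R(d^\circ)\le C/n$. We have $W(d-d')=R(d')-R(d)$ and $e(d,d')\le\{\Lambda+R(d)+R(d')\}/2$. Hence $\max_d\widehat T(d,d^\circ)\le(\Lambda+3R^\circ)/2$. By the definition of $\hat d$, the same bound holds for $\widehat T(d^\circ,\hat d)$. Therefore
\[
R(\hat d)-R^\circ\le\tfrac12(\Lambda+3R^\circ)+\tfrac12\{\Lambda+R^\circ+R(\hat d)\},
\]
which gives $R(\hat d)\le2\Lambda+6R^\circ$.
\end{proof}

We now work on the event that Lemma \ref{l3} holds for all pairs in the nets. Regret is bounded, so the complement contributes $O(1/n)$ to its expectation.

\begin{proof}[Proof of Theorem \ref{t1}]
Since $\widehat T(d,d')\in J_0$, its error is at most
\[
\|w-\Pi w\|_{L^2(P)}\,\|\tau-\Pi\tau\|_{L^2(P)}+4\ell^4n^{-1/2}.
\]
This tends to zero, because $h_*\to0$ and dyadic step functions are dense in $L^2(P)$. Lemma \ref{l4} gives the first claim. Applying Lemma \ref{l3} with $d'=0$ and $d$ in the net of all linear rules shows that $\sup_d|\widehat W(d)-W(d)|\to0$ in probability. The second claim follows from \eqref{eq:ramp}.
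\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{eq:approx} and Lemma \ref{l3}, $J_j$ contains a point $M_j$ within $b_j$ of $W(d-d')$, where $b_h=Ch^\beta\rho$ and $b_0=Ch_*^{\alpha+\beta}\rho$ with a common constant. The $b_j$ do not increase in the order of the projections.

After projection onto $J_j$, the error is at most $b_j+2s_j$. A later projection onto $J_k$ gives a point between the current point and $M_k$. It therefore cannot raise the error above the larger of its current value and $b_k\le b_j$. Thus
\begin{equation}\label{eq:oracle}
|\widehat T(d,d')-W(d-d')|\le\min_{j\in\mathcal H\cup\{0\}}(b_j+2s_j).
\end{equation}
Taking $j=0$, $\rho\le1$ and $h_*^p\asymp\ell^5/n$, Lemma \ref{l4} proves (a).

A slab of width $\omega$ meets a cube at scale $h$ in measure at most $Ch^{p-1}\omega$. Hence $\rho_h\le CD^2/h$. We also have $\rho\le CD$, and $\sqrt{\rho/k}\le k^{-1/3}\rho+k^{-2/3}$ for $k=n,m$. Consequently,
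\begin{align*}
b_0+2s_0&\le\ell^C\big[\{n^{-(\alpha+\beta)/p}+n^{-1/3}\}D+n^{-2/3}\big],\\
b_h+2s_h&\le\ell^C\big[\{h^\beta+(nh)^{-1/2}+m^{-1/3}\}D+m^{-2/3}+n^{-1}\big].
\end{align*}
Choose $h\in\mathcal H$ of order $\max\{h_*,n^{-1/(2\beta+1)}\}$. Since $r_{n,m}\ge1/n$, the right side of \eqref{eq:oracle} is at most $\varepsilon D+\varepsilon^2$ with $\varepsilon=\ell^Cr_{n,m}^{1/2}$. Lemma \ref{l4} gives
\begin{equation}\label{eq:master}
\E_\theta R_\theta(\hat d)\le2\Psi_\theta(2\varepsilon)+4\varepsilon^2+C/n .
\end{equation}
If $\varepsilon\le1/4$, the two claims of Proposition \ref{p1} give (b) and (c). Otherwise they follow from boundedness of the regret.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $P_n$ be the empirical measure of the whole experiment. By Bernstein's inequality, outside a negligible event every $f=d-d'$ from the net satisfies
\[
P_n|f|\le C\rho+\ell^2/n,\qquad|(P_n-P)(w\Gamma f)|\le\ell\sqrt{\rho/n}+\ell^2/n .
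\]
With probability tending to one, $\widehat T(d,d')=\sum_i\hat w_i\Gamma_if(\bX_i)$ therefore has error at most $\varepsilon D+\varepsilon^2$, where $\varepsilon=C(\delta_n+\ell n^{-1/3})$. For this $\widehat T$, step 2 of Algorithm 1 maximizes the weighted criterion. Apply Lemma \ref{l4} and the second claim of Proposition \ref{p1}.
\end{proof}

\section{Proof of Theorem \ref{t3}}

Constants may now depend on $\alpha,\beta,\sigma$ and $\iota$. Before the shift, we take $\pi_A=1/2$, $Y^*(0)=0$, and $Y^*(1)\in\{-1,1\}$ with conditional mean $\tau$. For fixed $\theta$, the shifted data are a one-to-one function of the unshifted data. Distances between data laws thus do not depend on $\theta$.

\subsection{Reduction to finitely many thresholds}

Let $\cS\subset[0,1/2]$ be a finite set containing $0$. Call it \emph{$\varpi$-porous} if every interval of length $t\le2$ contains an open interval of length $\varpi t$ that misses $\cS$. Put $L(x)=\operatorname{dist}(x,\cS)$ and $\chi(x)=\cos(M\pi x)$ with $M=8^{p+1}$. Define
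\[
\qq_0(\bx)=1+\tfrac12L'(x_1)\chi(x_2),\qquad\tau_0(\bx)=c_0\chi(x_2).
\]
Here $c_0\in(0,1/2]$ is small enough that $\tau_0$ is $\beta$-smooth with constant $1$. The function $\chi$ is orthogonal to $1$ and $x$ on $[-1,1]$. In particular, $\qq_0$ is a density with values in $[1/2,3/2]$.

\begin{lemma}\label{l5}
Let $\cS$ be $\varpi$-porous and put $W^0(d)=\lambda(\tau_0\qq_0d)$. Then $W^0(d_a)$ has the same value $W^*$ for all $a\in\cS$. There is $\gamma_0=\gamma_0(p,c_0,\varpi)>0$ such that each linear rule $d$ can be assigned a point $a(d)\in\cS$ with
\[
W^*-W^0(d)\ge\gamma_0\,\lambda(d\ne d_{a(d)}).
\]
\end{lemma}

\begin{proof}
Let $\E'$ denote integration over $\bx_{-1}=(x_2,\dots,x_p)$ with density $2\chi^2(x_2)$ relative to the uniform law. This is a product probability measure, and
\[
W^0(d)=c_0\lambda(\chi d)+\frac{c_0}8\,\E'\!\int_{-1}^1L'(x_1)\,d(\bx)\,dx_1 .
\]
Thus $W^*=c_0L(1)/8\ge c_0/16$. Each $x_2$-section of $\{d=1\}$ is an interval, so $|\lambda(\chi d)|\le1/M$.

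Suppose first that the coefficient of $x_1$ in $d$ is not positive. The inner integral is then $L(t)-L(-1)\le0$ for some $t\in[-1,1]$. The gap $W^*-W^0(d)$ is at least $c_0(1/16-1/M)$, and we take $a(d)=0$.

Otherwise $d=\one(x_1>t)$ with $t=a+b^\tr\bx_{-1}$. Writing $\bar t$ for $t$ clipped to $[-1,1]$, the gap is
\[
\frac{c_0}8\,\E'L(\bar t)-c_0\lambda(\chi d).
\]
Suppose that $\max|t|\ge1$. Shrink the cube of $\bx_{-1}$ by the factor $1/8$ toward a vertex that maximizes $|t|$. On the resulting cube, $|t|\ge3/4$ and so $L(\bar t)\ge1/4$. Its $\E'$-probability is $8^{1-p}$, because its side $1/4$ is a multiple of the period of $\chi^2$. The gap is at least $c_0(8^{-p}/4-1/M)=c_0/M$, and again we take $a(d)=0$.

Finally, suppose that $\max|t|<1$. Then $\lambda(\chi d)=\lambda\{\chi(1-t)/2\}=0$. Let $j$ maximize $|b_j|$ and fix the other coordinates. As $x_j$ varies, $t$ covers an interval of length $2|b_j|$. By porosity, $L(t)\ge\varpi|b_j|/2$ on an $x_j$-interval of length $\varpi$. Every such interval has probability at least a positive constant. Hence $\E'L(t)\ge c\|b\|_1$. Also, $L(a)\le\E'L(t)+\|b\|_1$. Taking $a(d)$ to be a point of $\cS$ nearest to $a$ gives
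\[
\lambda(d\ne d_{a(d)})\le L(a)+\|b\|_1\le C\,\E'L(t).\qedhere
\]
\end{proof}

If a law and a shift satisfy
\begin{equation}\label{eq:close}
\|\tau_\theta\qq-\tau_0\qq_0\|_\infty\le\gamma_0,
\end{equation}
then Lemma \ref{l5} gives $W_\theta(d)\le W_\theta(d_{a(d)})$ for every linear $d$. For such laws we may assume that the learner returns $d_a$ with $a\in\cS$, and the best of these thresholds is optimal in $\cF$.

We use only shifts with $\|\theta\|_\infty\le\sigma_0$ and $\theta_1\ge\sigma_0/2$, for a small constant $\sigma_0\le\sigma$. All perturbations below are taken small enough for \eqref{eq:close} to hold. Other shifts contribute a nonnegative amount, under the convention that a returned rule outside $\cF$ whose value exceeds $\sup_{\cF}W_\theta$ is charged zero regret in $\mathcal M_{n,m}$. This convention is part of the definition of $\mathcal M_{n,m}$. It has no effect if the learner takes values in $\cF$ or if $\cF$ contains all linear rules.

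\subsection{The two sampling terms}

Fix an integer $J\ge3$ with $1-\log(J-1)/\log J\le\iota$. For $k\ge1$, put $\delta=J^{-k}/2$ and
\[
\cS=\Big\{\frac12\sum_{i=1}^ke_iJ^{-i}:\ e_i\in\{0,\dots,J-2\}\Big\}.
\]
An interval of length $t\le2$ contains an interval $[jJ^{-i}/2,(j+1)J^{-i}/2]$, with integers $j$ and $i\ge0$, of length at least $t/(2J)$. The interior of the last of its $J$ equal parts misses $\cS$. Hence $\cS$ is $1/(2J^2)$-porous for every $k$.

Let $\cS_1$ consist of the points with $e_k=1$. If $a\in\cS_1$, then $a-\delta\in\cS\setminus\cS_1$. Moreover $|\cS_1|\delta=(J-1)^{k-1}\delta\ge c\delta^\iota$.

Take a smooth odd $\psi$ supported in $(-1,1)$ with $\int_0^1\psi>0$. For signs $z_a$, put
\[
F_z(x_1)=\sum_{a\in\cS_1}z_a\,\psi\{(x_1-a)/\delta\},
\]
and set $z_a=0$ for $a\in\cS\setminus\cS_1$. Consider two families:
\begin{align*}
\text{(i)}\quad&\pp=\qq=\qq_0+\kappa F_z\chi,\quad\tau=\tau_0,&&\delta\asymp m^{-1/3},\quad\kappa=c\delta;\\
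\text{(ii)}\quad&\pp=\qq=\qq_0,\quad\tau=\tau_0+\kappa F_z,&&\delta\asymp n^{-1/(2\bar\beta+1)},\quad\kappa=c\delta^{\bar\beta}.
\end{align*}
Both have $w=1$, and both lie in $\cP(\alpha,\beta)$ for small $c$. The data laws for two sign vectors that differ in one place have Kullback--Leibler divergence at most $Cm\kappa^2\delta$ in (i), and at most $Cn\kappa^2\delta$ in (ii). For small $c$, their total variation distance is at most $1/2$.

Put $t=-\theta_0/\theta_1$. In both families, direct integration gives, for $a\in\cS$,
\[
W_\theta(d_a)=\text{const}-\frac{\theta_1}4(a-t)^2+c_1\kappa\delta z_a ,
\]
where the first term does not depend on $a$ and $c_1>0$ is fixed. Let $a\in\cS_1$, and consider the shifts with $|t-a+\delta/2|\le c_1\kappa$. For small $\kappa/\delta$, these sets of shifts are disjoint for different $a$, and each has $\nu_\sigma$-measure at least $c\kappa$. On such a set,
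\[
W_\theta(d_a)-W_\theta(d_{a-\delta})=\frac{\theta_1\delta}2\Big(t-a+\frac\delta2\Big)+c_1\kappa\delta z_a
\]
has sign $z_a$ and absolute value at least $c_1\kappa\delta/2$. Also $|a-t|\le3\delta/4$, while every point of $\cS\setminus\{a,a-\delta\}$ is at least $5\delta/4$ from $t$. Each such point is worse than $a$ by at least $\theta_1\delta^2/4-2c_1\kappa\delta\ge c_1\kappa\delta/2$.

Whether the learner returns $d_a$ is thus a test of $z_a$, and an error costs at least $c_1\kappa\delta/2$. Under independent uniform signs, the error probability is at least $1/4$. Summing over $a\in\cS_1$ gives
\[
\mathcal M_{n,m}\ge c\,|\cS_1|\,\kappa\cdot\kappa\delta\ge c\kappa^2\delta^\iota .
\]
Families (i) and (ii) yield the first two terms of Theorem \ref{t3}.

\subsection{The two nuisance terms}

If $\alpha+\beta\ge p/2$, the third term is dominated by the first. So suppose that $\alpha+\beta<p/2$. Take $\cS=\{0,1/2\}$, which is $1/3$-porous. On $\{0<x_1<1/4\}$, the density $\qq_0$ does not depend on $x_1$. Divide this region into cubes of side $h$, where $1/h$ is a multiple of $4$ and $h^p\asymp m^{-1-\iota'}$ for a small $\iota'>0$.

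On each cube, let $\varsigma$ equal $1$ on the half with smaller $x_1$ and $-1$ on the other half. Let $\varphi$ be a translated and dilated copy of a fixed nonzero smooth function. Choose it with $|\varphi|\le1$, with support inside the first half, and with $\int\varphi\,dx_1=0$ for every $\bx_{-1}$.

Fix an integer $k$ with $k\iota'>1$ and a small constant $y_0>0$. Let $\mathcal L(y)$ be the Legendre polynomial of degree $k+1$ evaluated at $y/y_0$. For $y$ uniform on $[-y_0,y_0]$, we have $|\mathcal L(y)|\le1$ and
\begin{equation}\label{eq:legendre}
\E\{y^j\mathcal L(y)\}=0\quad(0\le j\le k),\qquad\E\frac{\mathcal L(y)}{1+y}\ne0 .
\end{equation}
The last claim follows from Rodrigues' formula and $k+1$ integrations by parts, since every derivative of $1/(1+y)$ has constant sign.

Define two priors, indexed by $\pm$, as follows. Independently for each cube, draw $y$ as above, and then draw signs $\xi,\xi'$ with probabilities $\{1\pm\xi\xi'\mathcal L(y)\}/4$. With $a=ch^\alpha$ and $b=ch^\beta$, set on that cube
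\[
\pp=\qq_0(1+y\varsigma),\qquad\qq=\qq_0(1+y\varsigma+a\xi\varphi),\qquad\tau=\tau_0+\frac{b\xi'\varphi}{1+y}.
\]
Elsewhere set $\pp=\qq=\qq_0$ and $\tau=\tau_0$. Both densities integrate to one, and $w=1+a\xi\varphi/(1+y)$ on each cube. For small $c$ and $y_0$, all these laws lie in $\cP(\alpha,\beta)$ and satisfy \eqref{eq:close}.

\emph{The mixtures are indistinguishable.} On a cube, the functions $\pp$, $\qq$ and
\[
\pp\tau=\qq_0\{(1+y\varsigma)\tau_0+b\xi'\varphi\}
\]
are affine in $(y,\xi,\xi')$. So is the likelihood of each observation in the cube. In a product of at most $k$ such likelihoods, reduced by $\xi^2=\xi'^2=1$, the coefficient of $\xi\xi'$ is a polynomial in $y$ of degree at most $k$. By \eqref{eq:legendre}, the product has the same mean under both priors. The two mixture densities therefore agree on every data set with at most $k$ observations in each cube. Their total variation distance is at most
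\[
Ch^{-p}(Cmh^p)^{k+1}=O(m^{1-k\iota'})=o(1).
\]

\emph{The optimal thresholds differ.} Put $\kappa=ab$ and $T=W_\theta(d_0)-W_\theta(d_{1/2})$. Under the two priors,
\[
\E T=\frac{\theta_0}4+\frac{\theta_1}{16}\pm c_2\kappa,\qquad c_2=\E\frac{\mathcal L(y)}{1+y}\sum_{\text{cubes}}\lambda(\qq_0\varphi^2),
\]
and $|c_2|$ is bounded away from zero. The random part of $T$ is a sum of $O(h^{-p})$ independent terms of size $O(h^p)$. Its variance is $O(h^p)=o(\kappa^2)$, since $\alpha+\beta<p/2$.

Among the shifts under consideration, those with $|\theta_0/4+\theta_1/16|\le|c_2|\kappa/3$ have $\nu_\sigma$-measure at least $c\kappa$. For these shifts, with prior probability tending uniformly to one, $|T|\ge|c_2|\kappa/3$ and the sign of $T$ identifies the prior. Averaged over the two priors, any learner therefore chooses the worse threshold with probability at least $1/2-o(1)$. It follows that
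\[
\mathcal M_{n,m}\ge c\kappa^2\ge c\,m^{-2(1+\iota')(\alpha+\beta)/p}.
\]
Taking $\iota'$ small gives the third term.

Finally, let $\alpha=0$ and $\beta\ge0$. Keep $\pp$ as above, but take $h^p\asymp n^{-1-\iota'}$ and
\[
\qq=\qq_0,\qquad\tau=\tau_0+\frac{b\xi'\varphi^2}{1+y},\qquad\Pr(\xi'\mid y)=\frac{1\pm\xi'\mathcal L(y)}2 .
\]
These laws lie in $\cP(0,\beta)$, and the law of the RWD is fixed. Each experimental likelihood is affine in $(y,\xi')$. By \eqref{eq:legendre}, the mixtures agree whenever each cube contains at most $k$ experimental observations. Their total variation distance is thus $O(n^{1-k\iota'})=o(1)$, for every $m$. The formula for $\E T$ holds with $\kappa=b$, and the variance of $T$ is $O(b^2h^p)=o(\kappa^2)$. The same testing argument gives $\mathcal M_{n,m}\ge cb^2\ge c\,n^{-2(1+\iota')\beta/p}$. Taking $\iota'$ small gives the fourth term. The maximum of the four bounds is at least a quarter of their sum, which completes the proof.\qed

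\end{document}
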